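# The asymptotically sharp tolerance of a linesearch shared by $k$ forward-backward steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward algorithm for convex minimization in Hilbert spaces, with inertial and correction terms, when $k$ consecutive steps share one stepsize and one linesearch test. The test bounds the sum of the scaled gradient differences by $\theta$ times the sum of the step lengths. We assume that a minimizer exists and that the gradient is uniformly continuous on bounded sets. For every constant inertia in $(-1,0]$ and every correction parameter in $[0,1)$, the threshold $\theta_k$ up to which weak convergence is guaranteed, over all Hilbert spaces, satisfies
$$1/\theta_k=1+\sqrt{\tfrac12\ln k}+o(1)\qquad(k\to\infty).$$
The convergence theorem needs no lower bound on the stepsizes. The matching examples are periodic orbits on smooth coercive convex functions of at most $3k-1$ variables.

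*2020 Mathematics Subject Classification.* 65K05; 90C25.

*Key words and phrases.* convex minimization; forward-backward algorithm; linesearch; path length; weak convergence; periodic orbit.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in H}\;F(x):=f(x)+g(x),\tag{1.1}$$
where $H$ is a real Hilbert space, $f$ and $g$ are proper, convex and lower semicontinuous, and $f$ is differentiable. We write $\Omega$ for the solution set and $F_*$ for the optimal value. The forward-backward algorithm iterates the maps
$$T_\lambda x=\operatorname{prox}_{\lambda g}(x-\lambda\nabla f(x)),\qquad\lambda>0 .$$

When no Lipschitz constant of $\nabla f$ is available, one can follow Tseng [11] and reduce $\lambda$ until $\lambda\|\nabla f(T_\lambda x)-\nabla f(x)\|\le\theta\|T_\lambda x-x\|$. In 2016, Bello Cruz and Nghia [2] proved weak convergence under this rule for $\theta<1/2$. Salzo [8] extended the range to $\theta<1$. Kankam, Pholasa and Cholamjiak [6] let two steps share a single test, and that test was later modified in [10].

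In 2026, Kesornprom, Cholamjiak and Suantai [7] combined a two-step linesearch with the inertial and correction terms of Izuchukwu, Shehu and Yao [5]. Their test is the case $k=2$, $\theta=\mu/2$ of
$$\lambda\sum_{i=0}^{k-1}\|\nabla f(p_{i+1})-\nabla f(p_i)\|\le\theta\sum_{i=0}^{k-1}\|p_{i+1}-p_i\|,\qquad p_{i+1}=T_\lambda p_i .\tag{1.2}$$
In (1.2), a step may violate the one-step test provided that the other steps make up for it. This suggests a question that does not seem to have been considered:

*How many steps can share one test? Does a fixed tolerance $\theta$ work for every $k$, and if not, how fast must it decrease?*

Adding the usual one-step inequalities and discarding the function values gives nothing beyond $\theta=1/(1+\sqrt k)$. A descent argument also stops at order $k^{-1/2}$ (Remark 3.2). We show that no fixed tolerance works, but that the true decay is much slower. Under the assumptions of Section 3 and for constant inertia, the threshold $\theta_k$ for guaranteed weak convergence satisfies
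$$\frac1{\theta_k}=1+\sqrt{\frac{\ln k}{2}}+O\Big(\frac{\ln\ln k}{\sqrt{\ln k}}\Big),\tag{1.3}$$
uniformly in the inertial, correction and backtracking parameters. Hence a small tolerance $\theta$ can be shared by $\exp\big(2(\theta^{-1}-1+o(1))^2\big)$ steps.

The main tool is a bound on the length of a forward-backward path whose objective values may rise (Proposition 3.1). For exact gradient flows, a square root of a logarithm arises from the classical weighted energy estimate [3] and the Cauchy–Schwarz inequality. For quadratics, Gupta, Balakrishnan and Ramdas [4] proved sharp-order path length bounds involving $\sqrt{\log\kappa}$, with $\kappa$ the condition number. Neither setting has to deal with repeated increases of the objective. We control these by using earlier iterates as reference points, an idea from last-iterate analysis (Shamir and Zhang [9], Zamani and Glineur [12]), together with a decomposition of the objective values into monotone pieces. Our examples are smoothed maxima of affine functions, in the spirit of the worst-case example in [12].

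The paper has four further sections. Section 2 collects auxiliary lemmas. Section 3 states the algorithm and proves convergence. Section 4 constructs the periodic orbits and deduces (1.3). Section 5 concludes.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and $h_n=\sum_{i=1}^n1/i$, with $h_0=0$. Proximal maps are nonexpansive, and $p=\operatorname{prox}_{\lambda g}(x)$ if and only if $x-p\in\lambda\partial g(p)$.

**Lemma 2.1.** *Let $f,g$ satisfy assumptions* (I) *and* (II) *of Section 3, and let $x\in\operatorname{dom}g$.*

(i) [2, Lemma 2.4] *If $\lambda'\ge\lambda>0$, then $\|x-T_{\lambda'}x\|\le(\lambda'/\lambda)\|x-T_\lambda x\|$.*

(ii) [8, Lemma 3.5] *$T_\lambda x\to x$ as $\lambda\to0$.*

(iii) [1] *If $v_n\rightharpoonup v$, $s_n\in\partial F(v_n)$ and $s_n\to0$, then $v\in\Omega$.*

(iv) (Opial's lemma [1]) *Suppose that $\Omega\neq\emptyset$, that $\|z_n-x^*\|$ converges for every $x^*\in\Omega$, and that all weak cluster points of $\{z_n\}$ lie in $\Omega$. Then $\{z_n\}$ converges weakly to a point of $\Omega$.*

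If $t_1\ge\dots\ge t_{n+1}\ge0$, then $\sum_{i=1}^n i(t_i-t_{i+1})\le\sum_it_i$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{i=1}^n\sqrt{t_i-t_{i+1}}\le\Big(h_n\sum_it_i\Big)^{1/2}.\tag{2.1}$$
The next lemma allows us to apply (2.1) to sequences that are not monotone. Its proof resembles the pool-adjacent-violators procedure of isotonic regression.

**Lemma 2.2.** *Let $k\ge2$, and let $\Delta_1,\dots,\Delta_k$ and $m_1,\dots,m_{k-1}$ be nonnegative numbers such that*
$$\sum_{i=j+1}^l(\Delta_i-\Delta_j)\le\sum_{i=j}^{l-1}m_i\qquad(1\le j<l\le k).\tag{2.2}$$
*Then $\Delta_i=\varphi(i)+\sum_{j=1}^{k-1}\psi_j(i)$ for $1\le i\le k$, where:*

(i) *$\varphi$ is nonnegative and nonincreasing;*

(ii) *$\psi_j$ vanishes for $i\le j$, is nonnegative and nonincreasing for $i>j$, and satisfies $\sum_i\psi_j(i)\le m_j$;*

(iii) *if $\sum_i\psi_j(i)<m_j$, then $\varphi(i)=0$ for all $i>j$.*

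*Proof.* We subtract $\psi_{k-1},\dots,\psi_1$ in this order. We claim that, just before $\psi_j$ is subtracted, the remainder $E$ is nonnegative, is nonincreasing on $\{j+1,\dots,k\}$, and satisfies
$$\sum_{i=t+1}^l(E_i-E_t)\le\sum_{i=t}^{\min\{l-1,j\}}m_i\qquad(1\le t\le j,\ t<l\le k).\tag{2.3}$$
This holds for $j=k-1$ and $E=\Delta$.

Suppose that it holds for $j$. Let $v\ge0$ be the least number with $\sum_{i>j}(E_i-v)_+\le m_j$, and put $\psi_j(i)=(E_i-v)_+$ for $i>j$. Then (ii) holds. The new remainder $E'$ equals $E_i$ for $i\le j$ and $\min\{E_i,v\}$ for $i>j$.

The indices $i>j$ with $E_i>E_j$, if there are any, form an interval starting at $j+1$. So (2.3) with $t=j$ gives $v\le E_j$, and $E'$ is nonincreasing on $\{j,\dots,k\}$. If $v>0$, then $\sum_i\psi_j(i)=m_j$. If $v=0$, then $E'$ and all later remainders vanish for $i>j$. This gives (iii).

It remains to verify (2.3) for $E'$, with $j-1$ in place of $j$. Fix $t<j$. Nothing changes for $l\le j$, so let $l>j$.

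- If $v\le E_t$, the terms with $i>j$ are nonpositive, and the case $l=j$ suffices.
- If $v>E_t$, the terms with $\psi_j(i)>0$ equal $v-E_t>0$. It is therefore enough to consider those $l$ for which $\psi_j$ vanishes beyond $l$. For such $l$, both sides of (2.3) have decreased by exactly $m_j$.

The last remainder is $\varphi$. □

**Lemma 2.3.** *Let $\mathcal L$ be a finite family of affine functions on $\mathbb R^d$. Let $Y$ be a finite set such that at each $y\in Y$ exactly one member $\ell_y$ of $\mathcal L$ is largest. Then there is a coercive convex $C^\infty$ function with Lipschitz gradient that coincides with $\ell_y$ near each $y\in Y$.*

*Proof.* Add to $\mathcal L$ the functions $x\mapsto\pm x_i-R$, with $R$ so large that they lie below $\ell_y$ at each $y\in Y$. The maximum of the enlarged family is convex, coercive and Lipschitz, and it equals $\ell_y$ near $y$. Convolve it with an even $C^\infty$ probability density of sufficiently small support. □

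## 3. Main results

We suppose that $\Omega\ne\emptyset$ and use the assumptions of [2, 7].

- **(I)** $f,g:H\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and $\operatorname{dom}g\subseteq\operatorname{dom}f$.
- **(II)** $f$ is Fréchet differentiable on an open set containing $\operatorname{dom}g$, and $\nabla f$ is bounded and uniformly continuous on every bounded subset of $\operatorname{dom}g$.

Fix $k\ge2$. The *block* from $w\in\operatorname{dom}g$ with stepsize $\lambda$ is the sequence $p_i=T_\lambda^iw$, $0\le i\le k$. For a block we put
$$b_i=\|p_{i+1}-p_i\|,\qquad u_i=\lambda\|\nabla f(p_{i+1})-\nabla f(p_i)\|,\qquad S=\sum_{i=0}^{k-1}b_i,\qquad V=\sum_{i=0}^{k-1}u_i .$$
The test (1.2) reads $V\le\theta S$.

**Algorithm 3.1.**

**Initialization:** *Choose $w_{-1},w_0,x_0,x_1\in\operatorname{dom}g$, $\sigma>0$, $\rho\in(0,1)$, $\theta>0$, $\alpha_n\in(-1,0]$ and $\delta\in[0,1)$.*

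**Iterative step:** *For $n\ge1$, proceed as follows.*

**Step 1.** *Set*
$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}).$$

**Step 2.** *Let $\lambda_n$ be the largest of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which the block from $w_n$ satisfies $V\le\theta S$.*

**Step 3.** *Set $x_{n+1}=T_{\lambda_n}^kw_n$.*

For $k=2$ and $\theta=\mu/2$, this is the algorithm of [7] without its stopping tests. As observed in [7], Step 1 can be written
$$w_n=(1+\alpha_n)z_n-\alpha_nz_{n-1},\qquad z_n=(1-\delta)x_n+\delta w_{n-1}.\tag{3.1}$$
These are convex combinations, so all iterates remain in $\operatorname{dom}g$.

Put $B=\sqrt{1+h_{k-1}/2}$ and $M=\lceil B^3\rceil$, and define
$$C_k=\min\left\{1+\sqrt{1+h_{k-1}},\ \ \frac{1+B+\frac{2+h_M}{4B}}{1-\frac{2B}{3M}}\right\}.$$
The second entry equals $1+B+O(B^{-1}\ln B)$ as $k\to\infty$. Hence
$$C_k=1+\sqrt{\tfrac12\ln k}+O\big(\ln\ln k/\sqrt{\ln k}\big).\tag{3.2}$$

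**Theorem 3.1.** *Assume* (I), (II) *and $\Omega\neq\emptyset$. Let $k\ge2$, $0<\theta<1/C_k$ and $\inf_n\alpha_n>-1$. Then Step 2 always terminates, and $\{x_n\}$ converges weakly to a point of $\Omega$.*

We first analyse a single block, whether or not it passes the test. For $0\le i\le k-1$, put
$$d_i=p_i-p_{i+1},\qquad s_i=d_i+\lambda(\nabla f(p_{i+1})-\nabla f(p_i)),\qquad r_i=\|s_i\|,\qquad a_i=\sqrt{(u_i^2-r_i^2)_+}.$$
Each of $b_i,u_i,r_i$ is at most the sum of the other two, and $a_i\le u_i$. We also put $\Delta_i=\lambda(F(p_i)-F_*)$ for $0\le i\le k$.

**Lemma 3.1.** *For $0\le i\le k-1$, the following statements hold.*

(a) *$s_i\in\lambda\partial F(p_{i+1})$, and $b_{i+1}\le r_i$ if $i\le k-2$.*

(b) *For every $z\in\operatorname{dom}g$,*
$$\|p_{i+1}-z\|^2+2\lambda(F(p_{i+1})-F(z))\le\|p_i-z\|^2+u_i^2-r_i^2 .$$

(c) *$b_i\le u_i+\sqrt{(\Delta_i-\Delta_{i+1})_+}$.*

*Moreover, for $0\le t\le l\le k-1$,*
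$$\frac{a_l}2+\sum_{i=t}^{k-1}a_i\le\frac23\,b_t+\sum_{i=t}^{k-1}u_i .\tag{3.3}$$

*Proof.* (a) We have
$$s_i-\lambda\nabla f(p_{i+1})=d_i-\lambda\nabla f(p_i)\in\lambda\partial g(p_{i+1}).\tag{3.4}$$
This gives the inclusion. It also gives $p_{i+1}=\operatorname{prox}_{\lambda g}(p_{i+1}+s_i-\lambda\nabla f(p_{i+1}))$. Since $p_{i+2}=\operatorname{prox}_{\lambda g}(p_{i+1}-\lambda\nabla f(p_{i+1}))$, nonexpansiveness yields $b_{i+1}\le r_i$.

(b) By convexity,
$$f(z)\ge f(p_i)+\langle\nabla f(p_i),z-p_i\rangle\ge f(p_{i+1})+\langle\nabla f(p_{i+1}),d_i\rangle+\langle\nabla f(p_i),z-p_i\rangle .$$
Multiply by $\lambda$ and add the subgradient inequality for $g$ given by (3.4). The result is
$$\lambda F(z)\ge\lambda F(p_{i+1})+\langle s_i-d_i,d_i\rangle+\langle d_i,z-p_{i+1}\rangle .$$
Now (b) follows from the identities
$$2\langle s_i-d_i,d_i\rangle=r_i^2-u_i^2-b_i^2,\qquad 2\langle d_i,z-p_{i+1}\rangle=\|p_{i+1}-z\|^2+b_i^2-\|p_i-z\|^2 .$$

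(c) By (a), $\Delta_i-\Delta_{i+1}\ge\langle s_i,d_i\rangle\ge b_i(b_i-u_i)$. If $b_i\geq u_i$, the last expression is at least $(b_i-u_i)^2$. Otherwise (c) is trivial.

To prove (3.3), we show that
$$a_i\le u_i+\tfrac23(b_i-r_i),\qquad\tfrac32a_i\le u_i+\tfrac23b_i .\tag{3.5}$$
If $a_i=0$, both inequalities follow from $r_i\le b_i+u_i$. Otherwise $a_i^2+r_i^2=u_i^2$, and the Cauchy–Schwarz inequality gives
$$3a_i+4r_i\le5u_i,\qquad 9a_i+4r_i\le\sqrt{97}\,u_i\le10u_i .$$
Together with $u_i-r_i\le b_i$, these imply (3.5).

Now use the first inequality of (3.5) and $r_i\ge b_{i+1}$ for $t\le i<l$, the second inequality for $i=l$, and $a_i\le u_i$ for $i>l$. The sum of these inequalities is (3.3). □

**Proposition 3.1.** *Let $x^*\in\Omega$ and $\Phi=\|p_0-x^*\|^2-\|p_k-x^*\|^2$. Every block satisfies*
$$S\le C_kV+3B\sqrt{\Phi_+}.\tag{3.6}$$
*In particular, if $V\le\theta S$ and $\theta<1/C_k$, then*
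$$\|p_k-x^*\|^2\le\|p_0-x^*\|^2-c\,S^2,\qquad c=\frac{(1-\theta C_k)^2}{9B^2}.\tag{3.7}$$

*Proof.* Take $z=p_j$ in Lemma 3.1(b) and sum over $j\le i<l$. This gives (2.2) with $m_i=a_i^2/2$. Let $\varphi$ and $\psi_j$ be given by Lemma 2.2, and set
$$R^2=2\sum_i\varphi(i),\qquad c_j^2=2\sum_i\psi_j(i)\le a_j^2,\qquad\kappa^2=\sum_{j=1}^{k-1}(a_j^2-c_j^2),$$
with $R,c_j,\kappa\ge0$. Let $j_0$ be the least $j\ge1$ with $c_j<a_j$, and let $j_0=k-1$ if there is none. By Lemma 2.2(iii), $\varphi(i)-\varphi(i+1)=0$ for $j_0<i<k$. Put
$$A=\sqrt{h_{k-1}/2}\le B,\qquad B_0=\sqrt{1+h_{j_0}/2}\le B,\qquad P=\sqrt{\Phi_+}.$$

Summing Lemma 3.1(b) with $z=x^*$ gives
$$\Phi\ge2\sum_{i=1}^k\Delta_i+r_0^2-u_0^2-\sum_{j=1}^{k-1}a_j^2=R^2+r_0^2-u_0^2-\kappa^2 .\tag{3.8}$$
For $1\le i\le k-1$, Lemma 2.2 shows that
$$(\Delta_i-\Delta_{i+1})_+\le\varphi(i)-\varphi(i+1)+\sum_{j<i}\big(\psi_j(i)-\psi_j(i+1)\big),\tag{3.9}$$
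because the omitted term with $j=i$ is nonpositive and those with $j>i$ vanish. All differences on the right are nonnegative.

We combine $b_0\le u_0+r_0$, Lemma 3.1(c) for $i\geq1$, (3.9), subadditivity of the square root, and (2.1). This gives
$$S\le V+r_0+\sqrt{h_{j_0}/2}\,R+A\sum_{j\ge1}c_j .$$
By the Cauchy–Schwarz inequality and (3.8),
$$r_0+\sqrt{h_{j_0}/2}\,R\le B_0\sqrt{R^2+r_0^2}\le B_0(P+u_0+\kappa).$$
Hence
$$S\le V+BP+Bu_0+B_0\kappa+A\sum_{j\ge1}c_j .\tag{3.10}$$
We estimate the right side in two ways.

*First estimate.* We have $\kappa\le\sum_j\sqrt{a_j^2-c_j^2}$ and
$$B\sqrt{a_j^2-c_j^2}+Ac_j\le\sqrt{A^2+B^2}\,a_j\le\sqrt{1+h_{k-1}}\,u_j .$$
Since also $B\le\sqrt{1+h_{k-1}}$, it follows that
$$S\le\big(1+\sqrt{1+h_{k-1}}\big)V+BP.\tag{3.11}$$

*Second estimate.* Choose $l\ge j_0$ with $a_l=\max_{j\ge j_0}a_j$, and put $D=\sum_{j\ge1}(a_j-c_j)$. Then $\kappa^2\le2a_lD$, so $B_0\kappa\le B_0^2a_l/(2B)+BD$. Thus (3.10) gives
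$$S\le V+BP+B\Big(u_0+\sum_{j\ge1}a_j\Big)+\frac{B_0^2}{2B}\,a_l .\tag{3.12}$$

If $j_0\le M$, the bracket in (3.12) is at most $V$, and the last term is at most $\frac{2+h_M}{4B}V$.

If $j_0>M$, choose $t\in\{1,\dots,M\}$ with $b_t\le S/M$. Then $t\le l$, and the last term in (3.12) is at most $Ba_l/2$. By (3.3), the last two terms together are at most $B\big(V+\frac{2S}{3M}\big)$.

In both cases,
$$\Big(1-\frac{2B}{3M}\Big)S\le\Big(1+B+\frac{2+h_M}{4B}\Big)V+BP.\tag{3.13}$$
Since $1-\frac{2B}{3M}\ge\frac13$, inequalities (3.11) and (3.13) prove (3.6).

Finally, let $V\le\theta S$ and $\theta C_k<1$. If $S>0$, then (3.6) forces $\Phi>0$ and gives (3.7). If $S=0$, then (3.7) is trivial. □

The next lemma adapts the backtracking argument of [2] to blocks.

**Lemma 3.2.** *Let $\{v_n\}\subset\operatorname{dom}g$ be bounded, let $0<\tau_n\le\sigma$, and suppose that $\|v_n-T_{\tau_n}v_n\|\to0$. Suppose also that, for each $n$, either $\tau_n=\sigma$ or the block from $v_n$ with stepsize $\tau_n$ fails the test. Then every weak cluster point of $\{v_n\}$ lies in $\Omega$.*

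*Proof.* Consider these blocks, suppressing the index $n$. We have $b_0\to0$. Suppose that $b_0,\dots,b_i\to0$. Then $p_i$ and $p_{i+1}$ remain in a bounded subset of $\operatorname{dom}g$, so $u_i/\tau_n\to0$ by (II). If $i\le k-2$, it follows that $b_{i+1}\le b_i+u_i\to0$. By induction, $V/\tau_n\to0$.

For each $n$, either $b_0/\tau_n=b_0/\sigma$ or $b_0/\tau_n<V/(\theta\tau_n)$. Hence $b_0/\tau_n\to0$, and so $s_0/\tau_n\to0$. Since $s_0/\tau_n\in\partial F(p_1)$ and $p_1-v_n\to0$, Lemma 2.1(iii) applies. □

*Proof of Theorem 3.1.* Suppose that every trial stepsize fails at some $w\in\operatorname{dom}g$. Lemmas 2.1(ii) and 3.2, with $v_n=w$ and $\tau_n=\sigma\rho^n$, give $w\in\Omega$. But then $V=S=0$ and the test is passed. So Step 2 terminates.

Put $\beta_n=-\alpha_n$ and $\beta=\sup_n\beta_n<1$. Let $S_n$ be the length $S$ of the accepted block from $w_n$. Fix $x^*\in\Omega$ and put $Z_n=\|z_n-x^*\|^2$. By (3.1), convexity of the squared norm and (3.7),
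$$Z_{n+1}\le\|w_n-x^*\|^2-(1-\delta)cS_n^2=(1-\beta_n)Z_n+\beta_nZ_{n-1}-E_n,$$
where
$$E_n=\beta_n(1-\beta_n)\|z_n-z_{n-1}\|^2+(1-\delta)cS_n^2 .$$

Define $\pi_n=\beta_n-\beta_n\beta_{n+1}+\beta_n\beta_{n+1}\beta_{n+2}-\cdots$. Then $0\le\pi_n\le\beta$ and $\pi_n=\beta_n(1-\pi_{n+1})$. Consequently $\Gamma_n=(1-\pi_n)Z_n+\pi_nZ_{n-1}$ satisfies
$$\Gamma_{n+1}\le\Gamma_n-(1-\pi_{n+1})E_n\le\Gamma_n-(1-\beta)E_n .$$
So $\{\Gamma_n\}$ converges, $\{z_n\}$ is bounded, and $E_n\to0$.

It follows that $S_n\to0$ and $w_n-z_n=-\beta_n(z_n-z_{n-1})\to0$. Hence $x_{n+1}-w_n\to0$ and $z_{n+1}-w_n=(1-\delta)(x_{n+1}-w_n)\to0$. Therefore $z_{n+1}-z_n\to0$, so $Z_n-Z_{n-1}\to0$, and $\{Z_n\}$ converges to $\lim\Gamma_n$.

Let $\tau_n=\min\{\sigma,\lambda_n/\rho\}$. By Lemma 2.1(i), $\|w_n-T_{\tau_n}w_n\|\le S_n/\rho\to0$. Lemma 3.2 shows that all weak cluster points of $\{w_n\}$, and hence of $\{z_n\}$, lie in $\Omega$. By Lemma 2.1(iv), $\{z_n\}$ converges weakly to a point of $\Omega$. Since $x_n-z_n\to0$, so does $\{x_n\}$. □

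**Remark 3.1.** For $k=2$, Theorem 3.1 covers $\mu=2\theta<2(\sqrt2-1)$, with no lower bound on $\lambda_n$. The range stated in [7], for stepsizes bounded below, is $\mu<1$. However, inequality (3.13) of that paper bounds $(a+b)^2$ by $a^2+b^2$. With the factor $2$ restored, that computation covers $\mu<1/2$. We make no claim here about $2(\sqrt2-1)\le\mu<1$.

**Remark 3.2.** The two usual arguments do not reach Theorem 3.1 for large $k$.

First, discard the function values in Lemma 3.1(b) and use $r_i\ge|b_i-u_i|$. This gives $\Phi\ge\sum_i(b_i^2-2u_ib_i)$. For $b=(1,\theta,\dots,\theta)$ and $u=(\theta S,0,\dots,0)$, the right side equals $1-2\theta-(k-1)\theta^2$. This is negative when $\theta>1/(1+\sqrt k)$.

Second, accepted blocks need not decrease $F$. Take $g=0$ and $\lambda=1$ on $\mathbb R^2$. Apply Lemma 2.3 to the functions $s$, $\sqrt k\,t+\frac12$ and $-\sqrt k\,t$ of $(s,t)$, at the points $p_i=(k-1-i,0)$ for $i<k$ and $p_k=(0,-\sqrt k)$. These points form a block with $f(p_0)=k-1<k=f(p_k)$, whereas
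$$\frac VS=\frac{\sqrt{k+1}+2\sqrt k}{k-1+\sqrt k}\sim\frac3{\sqrt k}.$$

**Remark 3.3.** The logarithm is due to the use of sums in (1.2). Fix $q\in(1,2]$ and replace the test by $\|u\|_q\le\theta\|b\|_q$, where $u=(u_i)$ and $b=(b_i)$. Then Theorem 3.1 holds for all $\theta$ below a positive constant that depends only on $q$.

Indeed, Hölder's inequality replaces (2.1) by
$$\sum_i(t_i-t_{i+1})^{q/2}\le K_q\Big(\sum_it_i\Big)^{q/2},$$
where $K_q=(\sum_{i\ge1}i^{-q/(2-q)})^{1-q/2}<\infty$ for $q<2$, and $K_2=1$. Lemma 3.1(c) and (3.9) then give
$$\|b\|_q\le\|u\|_q+r_0+K_q^{1/q}(R+\|u\|_q).$$
By (3.8), $R^2+r_0^2\le\Phi+\|u\|_q^2$. Thus $\|b\|_q\le K_q'(\|u\|_q+\sqrt{\Phi_+})$, with $K_q'$ depending only on $q$. For $\theta<1/K_q'$, this yields (3.7) with another constant $c>0$. A failed test still implies $\theta b_0<V$, so the rest of the proof is unchanged.

## 4. Periodic orbits above the threshold

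Put
$$m=k-1,\qquad N=\lceil\ln k\rceil,\qquad v_t=\frac1{t+N}\quad(1\le t\le m),\qquad\Lambda=\sum_{t=1}^mv_t,$$
and define
$$D_k=\frac{\sqrt{2\Lambda}+\Lambda}{\sqrt{2\Lambda}+6/\sqrt N}.$$
We have $\Lambda=\ln k-\ln N+O(1)$ and $D_k=1+\sqrt{\Lambda/2}+O(N^{-1/2})$. Hence
$$D_k=1+\sqrt{\tfrac12\ln k}+O\big(\ln\ln k/\sqrt{\ln k}\big).\tag{4.1}$$
Fix an absolute constant $k_0\ge3$ such that, for all $k\ge k_0$,
$$\Lambda\ge6/\sqrt N,\qquad(\sqrt{2\Lambda}+3)D_k\le\sqrt k .\tag{4.2}$$
In particular, $D_k\ge1$ for these $k$.

**Theorem 4.1.** *Let $k\ge k_0$, $\sigma>0$, $\rho\in(0,1)$, $\alpha_n\equiv\alpha\in(-1,0]$, $\delta\in[0,1)$ and $1/D_k<\theta<2$. There are a coercive convex $C^\infty$ function $f$ with Lipschitz gradient on $\mathbb R^d$, $d\le3k-1$, and starting points for which Algorithm 3.1 with $g=0$ behaves as follows. The sequence $\{x_n\}_{n\geq1}$ has period $2$ or $3$, none of its terms is a minimizer, and $\{\lambda_n\}$ takes at most two values.*

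*Proof.* We may assume $\sigma=1$, since the general case follows on dividing $f$ by $\sigma$. The examples are built from a loop that leaves the origin in one long step and returns in $m$ short steps, along which the gradient varies little.

**The loop.** Let $e_1,\dots,e_m$ be an orthonormal basis of $\mathbb R^m$. Put $\omega_j=\sqrt{v_j^2-v_{j+1}^2}$ for $j<m$ and $\omega_m=v_m$. Define
$$\gamma_t=\sum_{j=t}^m\omega_je_j,\qquad\xi_t=\sum_{i=t}^m\gamma_i,\qquad G=\xi_1 .$$
Then $\langle\gamma_s,\gamma_t\rangle=v_{\max\{s,t\}}^2$. It follows that $\langle G,\xi_t\rangle>0$ and
$$\|G\|^2=\sum_t(2t-1)v_t^2\le2\Lambda .$$
It also follows that $\langle\gamma_s,\xi_t\rangle$ equals $\langle\gamma_t,\xi_t\rangle>0$ for $s\le t$, and is strictly smaller for $s>t$. We can therefore fix small numbers $c_1>\dots>c_m>0$ such that the functions $\ell_t=\langle\gamma_t,\cdot\rangle-c_t$ satisfy
$$\ell_t(\xi_t)>0,\qquad\ell_t(\xi_t)>\ell_s(\xi_t)\quad(s\ne t).\tag{4.3}$$

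The path $0,\xi_1,\dots,\xi_m,0$ has length $S_0=\|G\|+\Lambda$. The sequence $-G,\gamma_1,\dots,\gamma_m,0$ has total variation $V_0=\|G+\gamma_1\|+\sum_{j=1}^m\omega_j$. Since $\omega_j\le\sqrt2\,(j+N)^{-3/2}$ for $j<m$, and $v_1,v_m\le1/(2\sqrt N)$, we have
$$V_0\le\|G\|+4/\sqrt N .$$
Put $\eta=k^{-1/2}\le N^{-1/2}$. By $\|G\|\le\sqrt{2\Lambda}$ and the first inequality in (4.2),
$$\frac{V_0+\sqrt2\,\eta}{S_0}\le\frac{\|G\|+6/\sqrt N}{\|G\|+\Lambda}\le\frac1{D_k}<\theta .\tag{4.4}$$

**Case 1: $(\alpha,\delta)\ne(0,0)$.** Let $H$ be the orthogonal sum of the Euclidean plane $\mathbb C$ and three copies of $\mathbb R^m$. A superscript $(n)$ refers to copy number $n\bmod3$. Put
$$\zeta=\exp(2\pi\mathrm i/3),\qquad\chi=1+\alpha-\alpha\zeta^{-1},\qquad\chi'=\frac{\zeta-\delta\chi}{1-\delta}.$$
We have $0<|\chi|<|\chi'|$. Indeed, if $\alpha<0$, then $0<|\chi|<1$ and $|\chi'|\ge(1-\delta|\chi|)/(1-\delta)\ge1$. If $\alpha=0$, then $\chi=1$ and $\delta>0$, so $|\chi'|=|\zeta-\delta|/(1-\delta)>1$.

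For $\varepsilon>0$, set
$$w_n=\varepsilon\chi\zeta^n,\qquad x_{n+1}=\varepsilon\chi'\zeta^n\qquad(n\in\mathbb Z).$$
These sequences satisfy (3.1) with $z_n=\varepsilon\zeta^n$, and together they take six distinct nonzero values. It remains to arrange Steps 2 and 3.

For $y\in\mathbb C$, let $Q_y=\langle y,\cdot\rangle-\frac12\|y\|^2$. For $n=0,1,2$, consider the following affine functions and points.

| function | point at which it is largest |
|---|---|
| $Q_{w_n}-\langle G^{(n)},\cdot\rangle$ | $w_n$ |
| $\ell_t^{(n)}$, for $t<m$ | $\xi_t^{(n)}$ |
| $\ell_m^{(n)}-\langle x_{n+1},\cdot\rangle$ | $\xi_m^{(n)}$ |
| $Q_{x_{n+1}}$ | $x_{n+1}$ |

For small $\varepsilon$, each function is the unique largest one at its point. At $\xi_t^{(n)}$, this follows from (4.3), because the functions in the first and last rows and those from the other copies are nonpositive there. At each of the six points $y\in\mathbb C$, we have $Q_y(y)>0$ and $Q_y(y)>Q_{y'}(y)$ for $y'\ne y$. The functions in the middle rows are at most $\varepsilon^2|\chi'|^2-c_m<0$ at these points.

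Let $f$ be given by Lemma 2.3. The block from $w_n$ with stepsize $1$ is
$$w_n,\ \xi_1^{(n)},\ \dots,\ \xi_m^{(n)},\ x_{n+1}.$$
As $\varepsilon\to0$, its length tends to $S_0$, and the gradients along it tend to $-G^{(n)},\gamma_1^{(n)},\dots,\gamma_m^{(n)},0$. Thus $V\to V_0$. By (4.4), the first trial stepsize is accepted when $\varepsilon$ is small. Hence the algorithm, started from $w_{-1},w_0,x_0,x_1$, generates the above sequences. Finally, $\nabla f(x_{n+1})=x_{n+1}\ne0$.

**Case 2: $\alpha=\delta=0$.** Now $w_n=x_n$. The gradient must return to a value near $-G$, and we achieve this in a separate block with a very small stepsize.

Let $H=\mathbb R^m\oplus\mathbb R^2$, with $e,e'$ an orthonormal basis of $\mathbb R^2$. For an integer $J\ge1$, put
$$\lambda'=\rho^J,\qquad\varepsilon=\lambda'\eta,\qquad y=\varepsilon(e+ke').$$
We shall first take $J$ large, and then $K>0$ large. Consider $\ell_1,\dots,\ell_m$ together with
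$$L_1=\tfrac12\eta\varepsilon-\langle G+y,\cdot\rangle,\qquad L_2=\eta\langle e+e',\cdot\rangle-\tfrac12\eta\varepsilon,\qquad L_3=\eta\langle e',\cdot\rangle,$$
$$W=-K\Big(\langle e,\cdot\rangle+\frac{\varepsilon(1-\rho)}{2\rho}\Big).$$

For large $J$ and every $K>0$, the unique largest function is:

- $L_1$ at $0$, with value $\eta\varepsilon/2$;
- $L_2$ at $y$, with value $(k+\frac12)\eta\varepsilon$;
- $L_3$ at $i\varepsilon e'$ for $1\le i\le k-1$, with value $i\eta\varepsilon$;
- $\ell_t$ at $y+\xi_t$.

To check this, note that $W<0$ and $L_1\le\eta\varepsilon/2$ at all these points. Also, $\ell_s=-c_s<0$ on $\mathbb R^2$. At $y+\xi_t$, use (4.3) and the fact that $L_2$ and $L_3$ are $O(\varepsilon)$ there.

For each $\lambda\in\{1,\rho,\dots,\rho^{J-1}\}$, we also consider the points
$$p_1=y-\lambda\eta(e+e'),\qquad p_i=y-(i-1)\lambda\eta(e+e')+\lambda Ke\quad(2\le i\le k).\tag{4.5}$$
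The point $p_1$ does not depend on $K$, and $\langle e,p_1\rangle\le-\varepsilon(1-\rho)/\rho$. Hence $W$ is the unique largest function at $p_1$ for large $K$. For $i\ge2$, we have $L_2(p_i)\to\infty$ as $K\to\infty$, while all other functions stay bounded above at $p_i$. Hence $L_2$ is the unique largest function there for large $K$.

Let $f$ be given by Lemma 2.3 for all the points above, which are finite in number. We examine three kinds of blocks.

*From $0$ with stepsize $1$.* The block is $0,y+\xi_1,\dots,y+\xi_m,y$. Its gradients are $-(G+y),\gamma_1,\dots,\gamma_m,\eta(e+e')$. As $J\to\infty$, we have $S\to S_0$ and $\limsup V\le V_0+\sqrt2\eta$. By (4.4), the block is accepted for large $J$.

*From $y$ with stepsize $\lambda\in\{1,\dots,\rho^{J-1}\}$.* The block consists of $y$ and the points (4.5). Therefore
$$V=2\lambda\|Ke+\eta(e+e')\|\ge2\lambda K,\qquad S=\lambda\big(K+(k-1)\sqrt2\,\eta\big).$$
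Since $\theta<2$, all these blocks are rejected for large $K$.

*From $y$ with stepsize $\lambda'$.* The block is $y,(k-1)\varepsilon e',\dots,\varepsilon e',0$. For large $J$,
$$V=\lambda'\big(\eta+\|G+y+\eta e'\|\big)\le\lambda'(\sqrt{2\Lambda}+3),\qquad S\ge k\varepsilon=\lambda'\sqrt k .$$
By (4.2), $V/S\le1/D_k<\theta$, so the block is accepted.

Starting from $x_1=0$, the iterates therefore alternate between $0$ and $y$, with stepsizes $1$ and $\lambda'$. The gradient is nonzero at both points. □

Fix $\sigma>0$, $\rho\in(0,1)$, $\alpha_n\equiv\alpha\in(-1,0]$ and $\delta\in[0,1)$. Call $\theta$ *safe* if the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a minimizer for every real Hilbert space, every pair $(f,g)$ satisfying (I), (II) and $\Omega\ne\emptyset$, and all starting points in $\operatorname{dom}g$. Let $\theta_k$ be the supremum of the numbers $\bar\theta$ such that every $\theta\in(0,\bar\theta)$ is safe. Theorems 3.1 and 4.1, with (3.2) and (4.1), give the answer to our question.

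**Corollary 4.1.** *For $k\ge k_0$, we have $1/C_k\le\theta_k\le1/D_k$. Consequently,*
$$\frac1{\theta_k}=1+\sqrt{\frac{\ln k}2}+O\Big(\frac{\ln\ln k}{\sqrt{\ln k}}\Big),$$
*with an implied constant independent of $\sigma,\rho,\alpha$ and $\delta$.*

**Remark 4.1.** Variable inertia can raise the threshold by a factor of at most $2+o(1)$. Let $k\ge k_0$ and $\sigma=1$, and apply Lemma 2.3 on $\mathbb R^m$ to $-\langle G,\cdot\rangle,\ell_1,\dots,\ell_m$ at the points $0,\xi_1,\dots,\xi_m$. The block from $0$ with stepsize $1$ returns to $0$, with $S=S_0$ and $V\le V_0+\|G\|\le2V_0$. By (4.4), it is accepted whenever $\theta\ge2/D_k$. If all starting points are $0$, then $x_n=0$ for every $n$, whatever $\{\alpha_n\}$ and $\delta$ are, although $\nabla f(0)=-G\ne0$.

## 5. Conclusions

We extended the two-step linesearch of [7] to $k$ steps and determined the first two terms of the reciprocal of its convergence threshold as $k\to\infty$. No fixed tolerance is safe for all $k$, but the threshold decreases only like $\sqrt{2/\ln k}$. Constant inertial and correction parameters in the ranges considered affect neither term. Replacing the sums by $\ell^q$ norms with $1<q\le2$ gives a safe tolerance independent of $k$.

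Our bounds do not determine $\theta_k$ for an individual value of $k$, and the dimension of our examples grows with $k$. For variable inertia bounded away from $-1$, the threshold is determined only up to the factor $2+o(1)$.

## References

[1] Bauschke, H. H.; Combettes, P. L. *Convex analysis and monotone operator theory in Hilbert spaces.* Springer, New York, 2011.

[2] Bello Cruz, J. Y.; Nghia, T. T. A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), no. 6, 1209–1238. Cited as in arXiv:1501.02501.

[3] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam, 1973.

[4] Gupta, C.; Balakrishnan, S.; Ramdas, A. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* **22** (2021). arXiv:1908.01089.

[5] Izuchukwu, C.; Shehu, Y.; Yao, J.-C. Convergence results for proximal point algorithm with inertial and correction terms. *Appl. Anal.* **104** (2025), no. 9, 1732–1752.

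[6] Kankam, K.; Pholasa, N.; Cholamjiak, P. On convergence and complexity of the modified forward-backward method involving new linesearches for convex minimization. *Math. Methods Appl. Sci.* **42** (2019), 1352–1362.

[7] Kesornprom, S.; Cholamjiak, P.; Suantai, S. Accelerated forward-backward algorithm based on inertial and correction terms with linesearch for solving convex minimization problem and its application. *Carpathian J. Math.* **42** (2026), no. 2, 339–353.

[8] Salzo, S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* **27** (2017), no. 4, 2153–2181. Cited as in arXiv:1605.00952.

[9] Shamir, O.; Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proceedings of the 30th International Conference on Machine Learning*, 2013, 71–79.

[10] Suantai, S.; Jailoka, P.; Hanjing, A. An accelerated viscosity forward-backward splitting algorithm with the linesearch process for convex minimization problems. *J. Inequal. Appl.* **2021**, Paper No. 42.

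[11] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), no. 2, 431–446.

[12] Zamani, M.; Glineur, F. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
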